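# Adversarial Control of Conditional Value-at-Risk at the Optimal Rate via a Rockafellar–Uryasev Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of the empirical Conditional Value-at-Risk (CVaR) of losses chosen by an adaptive adversary. Chen, Shen, Deng and Lei (2026) guarantee $\widehat{\mathrm{CVaR}}_\beta\le\alpha+O(T^{-1/2})$ and attribute the slow rate to the nonlinearity of CVaR. In the same model, we give a controller whose empirical CVaR lies in $[\alpha-W/T,\ \alpha]$ at every time $T$, and is at most $\alpha+W/|I|$ on every time window $I$. Here $W=1/\gamma+1/(1-\beta)$, where $\gamma$ is the step size. The rate is optimal, and so is $W$ up to an additive $2\alpha$.

We then determine what nonlinearity does cost. Consider controllers that enforce $\widehat{\mathrm{CVaR}}_\beta\le\alpha+B/T$, and count the rounds in which they are more conservative than the oracle on i.i.d. data. Up to logarithms, the minimax count is $T/\sqrt B$ for $1\le B\lesssim T^{2/3}$, and it is zero for larger $B$. For expected loss, $\tilde O(\sqrt T)$ such rounds always suffice. The adversarial guarantees extend to optimized certainty equivalents and to spectral risk measures with bounded spectrum.

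## 1 Introduction

A deployed learning system is often judged by its worst outcomes, such as the most toxic outputs of a language model or the largest losses of a portfolio. The standard summary of these outcomes is $\mathrm{CVaR}_\beta$, the average of the worst $1-\beta$ fraction of losses. Since deployment data can drift or react to the system, one wants to hold this quantity at a target $\alpha$ without distributional assumptions.

For the average loss, online conformal methods do so with error $O(1/T)$ (Gibbs & Candès, 2021; Lekeufack et al., 2024). For CVaR, Chen et al. (2026, Theorem 2.2) obtain error $O(T^{-1/2})$ by learning the threshold in the Rockafellar–Uryasev (RU) formula with a no-regret algorithm. They show that threshold regret of order $\sqrt T$ is unavoidable, and they describe their slower rate as a price of nonlinearity. The later CVaR bound of Yeh et al. (2026, Theorem 4.9) has the same order up to logarithms.

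We show that the threshold need not be learned. It does not affect the action taken, so it can be optimized after the loss is seen. Restricting it to $[0,\alpha]$ then gives a potential that can be controlled like a cumulative sum. Nonlinearity does have a price, which appears in how often a controller must be conservative, and we determine it.

**Contributions.**

- **Exact and tight control.** On every sequence and at all times, our controller has no violation and a conservatism gap of at most $W/T$. It also controls every window (Theorem 2.2).
- **Optimality.** The rate $1/T$ cannot be improved. Among controllers with the same upward step size, $W$ is optimal up to an additive $2\alpha$ (Theorem 2.4).
- **The price of nonlinearity.** A second controller enforces $\alpha+B/T$ on every sequence, and has $\tilde O(T/\sqrt B)$ conservative rounds on i.i.d. monotone losses (Theorem 3.2). A lower bound matches this for all $B\lesssim T^{2/3}$ (Theorem 3.3).
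- **Other risk measures.** The adversarial guarantees hold for a general class of variational risk measures (Theorem 4.1).

### 1.1 Related Work

**Online CVaR Control.** We use the model and the outer update of Chen et al. (2026), and, like them, the formula of Rockafellar & Uryasev (2000). Yeh et al. (2026) extend threshold learning to optimized certainty equivalents. They restrict the learned threshold so that a safe decision is also safe for the surrogate loss, and our restriction serves the same purpose. They additionally bound adversarial decision regret against comparators whose loss exceeds $\alpha$ in $o(T)$ rounds. That benchmark is incomparable with the one in Section 3, which is stochastic but only has to meet the CVaR constraint.

**Online Conformal Methods.** The argument that extreme actions keep an iterate bounded is due to Gibbs & Candès (2021). It was developed further by Feldman et al. (2023), Angelopoulos et al. (2023) and Lekeufack et al. (2024). Tracking a hindsight optimum through its increments is familiar from the be-the-leader argument (Kalai & Vempala, 2005).

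**The Cost of Running Constraints.** Overriding an optimistic action when a budget runs low comes from conservative bandits (Wu et al., 2016). Gui, Barber & Ma (2026) use a similar override for coverage and find a phase transition at accuracy $T^{-1/2}$. Liu (2026) computes the set-size cost of exact running coverage. These constraints are all additive over rounds, whereas CVaR is not.

**Risk of a Mixed Trajectory.** In mean-variance bandits, mixing arms inflates the realized risk, which leads to $T^{2/3}$ regret (Sani et al., 2012; Vakili & Zhao, 2016). Our lower bound uses a related effect, under full information and with ordered actions.

## 2 Rockafellar–Uryasev Potential Control

Section 2.1 describes the model and Section 2.2 introduces the potential. Section 2.3 gives the algorithm and the main theorem, and Section 2.4 shows that the theorem is optimal. All proofs are in Appendix B.

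### 2.1 Setting

In round $t$ the decision-maker picks $\lambda_t\in\mathbb R$. Nature, knowing the past and $\lambda_t$, picks $R_t:[0,1]\to[0,1]$. Other bounded ranges reduce to this case by affine rescaling. As in Chen et al. (2026), the loss is extended by
$$R_t(\lambda)=0\quad(\lambda<0),\qquad R_t(\lambda)=1\quad(\lambda>1).$$
The realized loss is $x_t=R_t(\lambda_t)$.

Fix $\alpha\in(0,1)$ and $\beta\in[0,1)$, and write
$$\tau=1-\beta,\qquad f(x,c)=c+\frac{(x-c)_+}{\tau}.$$
For a window $I=(s,t]=\{s+1,\dots,t\}$, the empirical CVaR and its cumulative excess are
$$\widehat{\mathrm{CVaR}}_\beta(I)=\min_{c\in[0,1]}\frac1{|I|}\sum_{u\in I}f(x_u,c),\qquad \mathrm{Ex}(I)=|I|\big(\widehat{\mathrm{CVaR}}_\beta(I)-\alpha\big).$$
For $I=(0,T]$ we write $\widehat{\mathrm{CVaR}}_\beta(x_{1:T})$ and $\mathrm{Ex}_T$. The case $\beta=0$ is the average loss.

### 2.2 Bounding CVaR by a Potential

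The excess is awkward to control, because even a zero loss can increase it when the minimizing threshold is above $\alpha$. Such thresholds can never certify that the target is met, so we discard them. Define
$$\Phi(I)=\min_{c\in[0,\alpha]}\sum_{u\in I}\big(f(x_u,c)-\alpha\big),\qquad \Phi(\emptyset)=0,\qquad \Phi_t=\Phi((0,t]).\tag{1}$$

**Proposition 2.1.** *For any losses in $[0,1]$ and any $0\le s<t$, the following hold with $I=(s,t]$.*

1. *$\min\{\Phi(I),0\}\le \mathrm{Ex}(I)\le\Phi(I)$.*
2. *The increment $\Phi((s,t])-\Phi((s,t-1])$ lies in $[-\alpha,\ 1/\tau-\alpha]$. It is nonpositive if $x_t=0$ and nonnegative if $x_t=1$.*
3. *$\Phi(I)\le\Phi_t-\Phi_s$.*

### 2.3 The Algorithm and Its Guarantee

> **Algorithm 1: RU Potential Control**
>
> **Input:** $\alpha$, $\beta$, a step size $\gamma>0$, and a budget $B\in[0,W]$, where $W=1/\gamma+1/\tau$.
>
> Set $\lambda_1=\gamma(B+\alpha-1/\tau)$. For $t=1,2,\dots$:
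> 1. Play $\lambda_t$ and observe $x_t$.
> 2. Compute $\Phi_t$ from (1).
> 3. Set $\lambda_{t+1}=\lambda_t-\gamma(\Phi_t-\Phi_{t-1})$.

The algorithm uses only realized losses and needs no horizon. The minimum in (1) is attained at the smaller of $\alpha$ and the empirical $\beta$-quantile, so a round takes $O(\log t)$ operations with a balanced search tree.

**Theorem 2.2.** *Against every adaptive adversary, Algorithm 1 satisfies*
$$\alpha-\frac{W-B}{T}\ \le\ \widehat{\mathrm{CVaR}}_\beta(x_{1:T})\ \le\ \alpha+\frac BT\qquad\text{for all }T\ge1,\tag{2}$$
$$\widehat{\mathrm{CVaR}}_\beta(I)\ \le\ \alpha+\frac W{|I|}\qquad\text{for every window }I.\tag{3}$$
*In particular, with $B=0$ the empirical CVaR lies in $[\alpha-W/T,\ \alpha]$ at every time $T$.*

The bound of Chen et al. (2026, Theorem 2.6) has a leading term of order $\tau^{-2}T^{-1/2}$ and a second term $(\lambda_1/\gamma+1/\tau-\alpha)/(\tau T)$. Starting Algorithm 1 from the same $\lambda_1\in[0,1]$ means taking $B=\lambda_1/\gamma+1/\tau-\alpha$. Thus (2) removes their leading term and multiplies their second term by $\tau$.

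For example, take $\beta=0.85$, $\gamma=0.05$ and $T=10^4$. Their bound allows an excess above $0.13$. With $B=0$, Theorem 2.2 allows no excess and a shortfall below $0.003$. Inequality (3) also covers the rolling-window CVaR, which they report only as a diagnostic.

**Remark 2.3 (The upper extension).** In some applications the value $1$ for $\lambda_t>1$ is only recorded, and the true loss is smaller. The upper bounds in (2) and (3) then hold for the true losses, since CVaR is monotone. The lower bound refers to the recorded losses.

### 2.4 Optimality of the Rate and the Constant

Algorithm 1 never raises $\lambda_t$ by more than $\gamma\alpha$ in a round, and neither does the algorithm of Chen et al.

**Theorem 2.4.** *Let $\gamma\in(0,\infty]$. Suppose a deterministic controller always has $\lambda_{t+1}-\lambda_t\le\gamma\alpha$, and guarantees*
$$\alpha+\frac{b_-}T\le\widehat{\mathrm{CVaR}}_\beta(x_{1:T})\le\alpha+\frac{b_+}T$$
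*on every sequence, for all $T\ge T_0$. Then*
$$b_+-b_-\ \ge\ \frac1\tau-\alpha+\alpha\Big\lfloor\frac1{\gamma\alpha}\Big\rfloor\ \ge\ W-2\alpha .$$

The case $\gamma=\infty$ places no restriction on the controller and rules out two-sided error $o(1/T)$. A randomized controller whose guarantee holds for every seed is covered by fixing the seed.

## 3 The Price of Nonlinearity

A bound on realized risk does not say whether the individual actions are good. We now ask how often a controller with such a bound must be more cautious than an oracle that knows the distribution.

### 3.1 Setting

As in Chen et al. (2026), the function $R_t(\cdot)$ is revealed after round $t$. Safety is still required on every sequence. The following assumption is used only to measure conservatism.

**Assumption 3.1.** The functions $R_t$ are i.i.d., and are nondecreasing and left-continuous on $[0,1]$. The population risk $\rho(\lambda)=\min_{c\in[0,1]}\mathbb E f(R_1(\lambda),c)$ satisfies $\rho(0)\le\alpha$.

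The function $\rho$ is nondecreasing. It is left-continuous because $|\rho(\lambda)-\rho(\lambda')|\le\mathbb E|R_1(\lambda)-R_1(\lambda')|/\tau$. We may therefore define the oracle action and the number of *conservative rounds*:
$$\lambda^*=\max\{\lambda\in[0,1]:\rho(\lambda)\le\alpha\},\qquad N_T=\#\{t\le T:\lambda_t<\lambda^*\}.$$
For any rewards in $[0,1]$ that are nondecreasing in $\lambda$, the regret against $\lambda^*$ is at most $N_T$.

### 3.2 Limiting Conservatism via Guarded Optimism

Fix $\delta\in(0,1)$, and put
$$\ell_n=\log\frac{16(n+1)^4}{\delta},\qquad Z_n(\lambda,c)=\sum_{u=1}^n(R_u(\lambda)-c)_+ .$$
We say that $\lambda\in[0,1]$ *passes at time* $n\ge1$ if some $c\in[0,\alpha]$, called a *witness*, satisfies
$$\sqrt{Z_n(\lambda,c)}\le\sqrt{n\tau(\alpha-c)}+3\sqrt{\ell_n}.\tag{4}$$

> **Algorithm 2: Guarded Optimism**
>
> **Input:** $\alpha$, $\beta$, $\delta$, a budget $B\ge0$, and a set of start times $\mathcal S\subseteq\{0,1,2,\dots\}$ containing $0$.
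>
> For $t=1,2,\dots$:
> 1. Let $\mu_t$ be the supremum of the $\lambda\in[0,1]$ that pass at all times $1,\dots,t-1$, with $\sup\emptyset=0$.
> 2. If $\Phi((s,t-1])>B+\alpha-1/\tau$ for some $s\in\mathcal S$ with $s<t$, *override* by playing $\lambda_t=-1$.
> 3. Otherwise play $\lambda_t=\mu_t$.

Taking $\mathcal S=\{0\}$ monitors prefixes, and taking all start times monitors all windows.

**Theorem 3.2.** *Against every adaptive adversary, Algorithm 2 satisfies*
$$\widehat{\mathrm{CVaR}}_\beta((s,t])\le\alpha+\frac B{t-s}\qquad\text{for all }s\in\mathcal S,\ t>s.\tag{5}$$
*Under Assumption 3.1, for each $T$ the following hold with probability at least $1-\delta$.*

*(a) If $B>0$, then $N_T\le\dfrac{250\,\ell_T}{\tau}\cdot\dfrac{T}{\sqrt B}$.*

*(b) If $B\ge432\,\ell_T\,T^{2/3}/\tau$, then $N_T=0$.*

*(c) Suppose that $\mathcal S=\{0\}$, and that for some $c^\circ\in[0,\alpha)$ and $K\ge1$,*
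$$\mathbb E f(R_1(\lambda),c^\circ)-\alpha\le K(\rho(\lambda)-\alpha)_+\qquad\text{for all }\lambda\in[0,1].\tag{6}$$
*Then $N_T\le\dfrac{51K\ell_T}{\alpha-c^\circ}\sqrt{T/\tau}$, even if $B=0$.*

The algorithm does not use $c^\circ$ or $K$. For the average loss ($\beta=0$), condition (6) always holds with $c^\circ=0$ and $K=1$. For $\beta>0$, it holds under three regularity conditions:

- $\rho(\lambda^*)=\alpha$;
- the RU objective at $\lambda^*$ has a minimizer $c^\circ<\alpha$;
- $\mathbb E[R_1(\lambda)-R_1(\lambda^*)]\le\tau K(\rho(\lambda)-\alpha)$ for $\lambda>\lambda^*$.

Part (a) needs none of these. Its difficulty is that different proposals $\mu_t$ have different witnesses, while the whole trajectory must be certified by one threshold. Moreover, an override lowers the sum in (1) by only $\alpha-c$, which may be arbitrarily small. The proof uses the first witness that is far enough from $\alpha$, and shows that all earlier proposals have very light tails above it.

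### 3.3 A Matching Lower Bound

**Theorem 3.3.** *For all $\alpha,\beta\in(0,1)$ there is $\kappa>0$ with the following property. Whenever $B\ge0$ and $B+1\le\kappa T^{2/3}$, there are two laws $P$ and $Q$ satisfying Assumption 3.1 such that every controller with*
$$Q\Big(\widehat{\mathrm{CVaR}}_\beta(x_{1:T})\le\alpha+B/T\Big)\ge7/8$$
*has $N_T\ge\kappa T/\sqrt{B+1}$ with probability at least $1/4$ under $P$ or under $Q$. The controller may be randomized and may know $T$, $P$ and $Q$.*

This lower bound requires validity only at one time and under one i.i.d. law. So, in the minimax sense, protecting every window against every adversary costs at most a logarithmic factor more.

For fixed $\alpha,\beta\in(0,1)$, the two theorems give the following worst-case orders, up to logarithms.

| Permitted excess $B/T$ | Minimax $N_T$ for $\mathrm{CVaR}_\beta$ |
|---|---|
| $0$ | $T$ |
| $T^{-r}$, $\ 1/3<r\le1$ | $T^{(1+r)/2}$ |
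| $T^{-r}$, $\ r<1/3$ | $0$ |

In particular, accuracy $T^{-1/2}$ already forces order $T^{3/4}$ conservative rounds. For the average loss, Theorem 3.2(c) gives $\tilde O(\sqrt T)$ even with no permitted excess. This separation is the price of nonlinearity.

## 4 Discussion and Extensions

### 4.1 Variational Risk Measures

Chen et al. (2026, Section 4) suggest extending online control beyond CVaR. The fast rate carries over. Consider a risk measure of the form
$$\varrho(x_{1:T})=\min_{\xi\in\Xi}\frac1T\sum_{t=1}^T f(x_t,\xi),\tag{7}$$
where the minimum is attained. Assume that each $f(\cdot,\xi)$ is nondecreasing, that $f(1,\xi)-f(0,\xi)\le G$, and that $\varrho(0)=0$ and $\varrho(1)=1$.

**Theorem 4.1.** *Define $\Phi$ as in (1), with the infimum taken over $\Xi_\alpha=\{\xi:f(0,\xi)\le\alpha\}$. Replace $1/\tau$ by $G+\alpha$ in Algorithm 1 and in $W$. Then (2) and (3) hold for $\varrho$. For a supremum of such risk measures with a common $G$, (2) holds when $\Phi$ is the supremum of their potentials.*

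**Optimized certainty equivalents** (Ben-Tal & Teboulle, 2007). Let $\phi:\mathbb R\to\mathbb R$ be convex and nondecreasing, with $\phi(0)=0$ and $1\in\partial\phi(0)$. Take $f(x,c)=c+\phi(x-c)$ and $\Xi=[0,1]$. Convexity gives $G=\phi(1)$.

**Spectral risk measures.** Let $\varrho=\int\widehat{\mathrm{CVaR}}_u\,\nu(du)$ for a probability measure $\nu$ on $[0,1)$ with $G=\int(1-u)^{-1}\nu(du)<\infty$. Let $\xi$ range over measurable maps $[0,1)\to[0,1]$, and take
$$f(x,\xi)=\int\Big(\xi(u)+\frac{(x-\xi(u))_+}{1-u}\Big)\nu(du).$$
The empirical quantile function attains the minimum in (7).

### 4.2 Limitations

The two algorithms have different strengths. We prove no bound on $N_T$ for Algorithm 1, and no lower bound on the realized CVaR for Algorithm 2. The latter also needs the whole function $R_t(\cdot)$. We do not claim that the logarithms or the powers of $\tau$ in Theorem 3.2 are sharp, and we report no experiments.

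## Impact Statement

These results let an operator enforce a tail-risk limit throughout deployment and quantify the caution that the limit requires. They rely on bounded losses and on a fallback action with minimal loss. Both conditions should be checked in any application.

## References

- Angelopoulos, A. N., Candès, E. J., and Tibshirani, R. J. Conformal PID control for time series prediction. *NeurIPS*, 2023.
- Ben-Tal, A. and Teboulle, M. An old-new concept of convex risk measures: the optimized certainty equivalent. *Mathematical Finance*, 2007.
- Chen, C., Shen, J., Deng, Z., and Lei, L. Adversarially robust control of Conditional Value-at-Risk via Rockafellar–Uryasev conformal inference. arXiv:2606.00320, 2026.
- Feldman, S., Ringel, L., Bates, S., and Romano, Y. Achieving risk control in online learning settings. *TMLR*, 2023.
- Gibbs, I. and Candès, E. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.
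- Gui, Y., Barber, R. F., and Ma, C. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.
- Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. *JCSS*, 2005.
- Lekeufack, J., Angelopoulos, A. N., Bajcsy, A., Jordan, M. I., and Malik, J. Conformal decision theory: safe autonomous decisions from imperfect predictions. *ICRA*, 2024.
- Liu, M. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.
- Rockafellar, R. T. and Uryasev, S. Optimization of Conditional Value-at-Risk. *Journal of Risk*, 2000.
- Sani, A., Lazaric, A., and Munos, R. Risk-aversion in multi-armed bandits. *NeurIPS*, 2012.
- Vakili, S. and Zhao, Q. Risk-averse multi-armed bandit problems under mean-variance measure. arXiv:1604.05257, 2016.
- Wu, Y., Shariff, R., Lattimore, T., and Szepesvári, C. Conservative bandits. *ICML*, 2016.
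- Yeh, C., Zhang, N., Yue, Y., and Wierman, A. Online conformal risk control with regret guarantees via constrained online optimization. arXiv:2612.35662, 2026.

## A Notation

| Symbol | Meaning |
|---|---|
| $\tau=1-\beta$ | Tail mass |
| $x_t=R_t(\lambda_t)$ | Realized loss |
| $\mathrm{Ex}(I)$, $\Phi(I)$ | Cumulative excess and potential of a window |
| $B$, $W$ | Budget, and the width $1/\gamma+1/\tau$ |
| $\mu_t$ | Proposal of Algorithm 2 |
| $m(\lambda,c)=\mathbb E(R_1(\lambda)-c)_+$ | Expected exceedance, which is zero for $\lambda<0$ |
| $g(\lambda,c)=m(\lambda,c)/\tau$ | Scaled exceedance |

The function $g$ is nondecreasing in $\lambda$. It is nonincreasing and $(1/\tau)$-Lipschitz in $c\in[0,1]$.

## B Proofs

### B.1 Proof of Proposition 2.1

1. Restricting the threshold can only raise the minimum, so $\mathrm{Ex}(I)\le\Phi(I)$. The other inequality is trivial if $\mathrm{Ex}(I)>0$. If $\mathrm{Ex}(I)\le0$, let $c$ attain $\widehat{\mathrm{CVaR}}_\beta(I)$. Since $f(x,c)\ge c$, we have $c\le\widehat{\mathrm{CVaR}}_\beta(I)\le\alpha$. Hence $\mathrm{Ex}(I)=\Phi(I)$.

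2. The increment lies between the minimum and the maximum of $f(x_t,c)-\alpha$ over $c\in[0,\alpha]$. For such $c$ we have $0\le f(x,c)\le1/\tau$, $\ f(0,c)=c\le\alpha$, and $f(1,c)\ge1$.

3. A minimum of a sum is at least the sum of the minima, so $\Phi_t\ge\Phi_s+\Phi((s,t])$. ∎

### B.2 Proof of Theorem 2.2

Put $U=B+\alpha-1/\tau$. The update telescopes to $\lambda_t=\gamma(U-\Phi_{t-1})$. We show by induction that
$$B-W\le\Phi_t\le B.\tag{8}$$
This holds at $t=0$, since $0\le B\le W$. The inductive step uses Proposition 2.1(2).

*Upper bound.* If $\Phi_{t-1}>U$, then $\lambda_t<0$ and $x_t=0$, so $\Phi_t\le\Phi_{t-1}\le B$. Otherwise $\Phi_t\le U+1/\tau-\alpha=B$.

*Lower bound.* If $\Phi_{t-1}<U-1/\gamma$, then $\lambda_t>1$ and $x_t=1$, so $\Phi_t\ge\Phi_{t-1}\ge B-W$. Otherwise $\Phi_t\ge U-1/\gamma-\alpha=B-W$.

Since $B-W\le0$, Proposition 2.1(1) and (8) give $B-W\le\mathrm{Ex}_T\le B$, which is (2). Parts (1) and (3) of the proposition give $\mathrm{Ex}((s,t])\le\Phi_t-\Phi_s\le W$, which is (3). ∎

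### B.3 Proof of Theorem 2.4

If $x_{1:T}$ is binary with $k_T$ ones, its empirical CVaR is $\min\{1,k_T/(\tau T)\}$. Choose $T_1\ge T_0$ so that $\alpha+b_+/T<1$ for all $T\ge T_1$. On every binary trajectory of the controller we then have $\mathrm{Ex}_T=k_T/\tau-\alpha T$ for $T\ge T_1$.

Let Nature play $R_t\equiv1$ on $[0,1]$, so that $x_t=\mathbf 1\{\lambda_t\ge0\}$. Since $\mathrm{Ex}_T$ is bounded and $0<\alpha<1/\tau$, both loss values occur infinitely often. Hence $\lambda_t<0\le\lambda_{t+1}$ for some $t\ge T_1$, and
$$\mathrm{Ex}_t+1/\tau-\alpha=\mathrm{Ex}_{t+1}\le b_+ .$$

Now keep the first $t$ rounds, and let Nature play the zero function on $[0,1]$ afterwards. Put $J=\lfloor1/(\gamma\alpha)\rfloor$. For $1\le j\le J$ we have $\lambda_{t+j}<j\gamma\alpha\le1$, so $x_{t+j}=0$. Thus $\mathrm{Ex}_t-\alpha J\ge b_-$.

Subtracting gives $b_+-b_-\ge1/\tau-\alpha+\alpha J$. Finally, $\alpha J\ge1/\gamma-\alpha$. ∎

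### B.4 Proof of Theorem 3.2

For (5), fix $s\in\mathcal S$. We show $\Phi((s,t])\le B$ by induction on $t\ge s$, starting from $\Phi(\emptyset)=0$. An override has $x_t=0$ and does not increase the potential. In any other round the potential starts at most at $B+\alpha-1/\tau$ and rises by at most $1/\tau-\alpha$. Proposition 2.1(1) now gives (5).

From here on Assumption 3.1 is in force. Fix $T$ and write
$$\ell=\ell_T,\qquad a=72\ell/\tau .$$
Note that $\ell_n\ge5$ for all $n\ge1$, and that $\sum_{t\le T}1/t\le\ell/2$. We need two concentration lemmas.

**Lemma B.1.** *With probability at least $1-\delta/4$, for all $n\ge1$ and all $\lambda,c\in[0,1]$,*
$$\Big|\sqrt{Z_n(\lambda,c)}-\sqrt{n\,m(\lambda,c)}\Big|\le3\sqrt{\ell_n}.$$

*Proof.* Let $Z$ be a sum of independent $[0,1]$-valued variables with $\mathbb EZ=M$. By the Bernstein and Chernoff inequalities, each of the events $Z>M+\sqrt{2My}+y$ and $Z<M-\sqrt{2My}$ has probability at most $e^{-y}$. Hence
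$$\mathbb P\big(|\sqrt Z-\sqrt M|>\sqrt{2y}\big)\le2e^{-y}.\tag{9}$$

Fix $n$ and $c\in\{0,1/n,\dots,1\}$. The intervals
$$\Lambda_i=\{\lambda\in[0,1]:i\le n\,m(\lambda,c)<i+1\},\qquad 0\le i\le n,$$
partition $[0,1]$. For nonempty $\Lambda_i$, consider the two sums
$$\sum_{u\le n}\inf_{\lambda\in\Lambda_i}(R_u(\lambda)-c)_+\qquad\text{and}\qquad\sum_{u\le n}\sup_{\lambda\in\Lambda_i}(R_u(\lambda)-c)_+ .$$
Since $R_u$ is nondecreasing, their terms are monotone limits along deterministic sequences in $\Lambda_i$. So both are sums of i.i.d. variables, and both have mean in $[i,i+1]$.

Apply (9) with $y=\ell_n$ to all these sums. The total failure probability is at most $\sum_{n\ge1}4(n+1)^2e^{-\ell_n}\le\delta/4$. Outside the failure event, sandwiching bounds the deviation in the lemma by $\sqrt{2\ell_n}+1$ for all $\lambda$ and all grid values of $c$.

Rounding a general $c$ to the grid changes each of $Z_n$ and $nm$ by at most $1$. The deviation is therefore at most $\sqrt{2\ell_n}+3\le3\sqrt{\ell_n}$. ∎

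**Lemma B.2.** *Fix $\eta\in(0,1]$. With probability at least $1-\delta/4$, for all windows $I\subseteq(0,T]$ and all $c\in[0,1]$,*
$$\sum_{t\in I}(x_t-c)_+\le(1+\eta)\sum_{t\in I}m(\lambda_t,c)+\frac{2\ell}\eta .$$

*Proof.* Given the past, $Y_t=(x_t-c)_+\in[0,1]$ has mean $m_t=m(\lambda_t,c)$. Therefore
$$\mathbb E[e^{\eta Y_t}\mid\text{past}]\le e^{(e^\eta-1)m_t}\le e^{(\eta+\eta^2)m_t}.$$
For fixed $I$ and $c$, Markov's inequality gives $\sum_IY_t\le(1+\eta)\sum_Im_t+\ell/\eta$ with probability at least $1-e^{-\ell}$.

A union bound over all windows and all $c\in\{0,1/T,\dots,1\}$ costs at most $(T+1)^3e^{-\ell}\le\delta/4$. Rounding a general $c$ down to this grid does not decrease the left side, and it adds at most $1+\eta\le\ell/\eta$ to the right side. ∎

Each of (a), (b) and (c) uses one deterministic value of $\eta$. We work on the event of Lemma B.1 and on the at most three corresponding events of Lemma B.2. Together they have probability at least $1-\delta$.

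**Step 1: the proposals.** An RU minimizer $c$ at $\lambda^*$ has $c\le\alpha$ and $m(\lambda^*,c)\le\tau(\alpha-c)$. By Lemma B.1, $\lambda^*$ passes at all times. Hence
$$\mu_1\ge\mu_2\ge\dots\ge\lambda^*,$$
and $N_T$ equals the number of overrides up to time $T$.

For $t\ge2$, the point $\mu_t$ itself passes at time $t-1$. To see this, take a nondecreasing sequence of passing points that tends to $\mu_t$, and a convergent subsequence of their witnesses. Inequality (4) holds in the limit, because $Z_{t-1}$ is left-continuous in $\lambda$ and uniformly Lipschitz in $c$.

Let $c_t$ be a witness for $\mu_t$, and put $\Delta_t=\alpha-c_t$. Lemma B.1, inequality (4) and $t-1\ge t/2$ give, for $2\le t\le T$ and every $\eta\in(0,1]$,
$$g(\mu_t,c_t)\le\Big(\sqrt{\Delta_t}+\sqrt{a/t}\Big)^2\le(1+\eta)\Delta_t+\frac{2a}{\eta t}.\tag{10}$$
This also holds for $t=1$ with $c_1=\alpha$ and $\Delta_1=0$, since $g\le1/\tau\le a$.

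**Step 2: covering the overrides.** Let $\sigma\le T$ be the last override, and let $s$ be a start time that triggered it. Record the window $I=(s,\sigma]$, and repeat within $(0,s]$. This yields disjoint windows that contain all overrides.

For a recorded window $I$, let $A_I$ be its number of overrides and $I^\circ$ the set of its other rounds. Take any $c\in[0,\alpha]$ and put $\Delta=\alpha-c$. The trigger condition gives
$$B+\alpha-\frac1\tau<\Phi((s,\sigma-1])\le-(|I|-1)\Delta+\frac1\tau\sum_{t\in I}(x_t-c)_+ .$$
Now use Lemma B.2, together with $\Delta\le\alpha$ and $(2\ell+1)/\tau\le a$. We obtain
$$B+|I|\Delta<(1+\eta)\sum_{t\in I^\circ}g(\mu_t,c)+\frac a\eta .\tag{11}$$
This holds for all $c\in[0,\alpha]$ simultaneously, so $c$ may depend on the data.

**Step 3: proof of (a).** Put
$$\eta^2=\frac{10a\ell}{\tau B}=\frac{720\,\ell^2}{\tau^2B}.$$
Since $9\sqrt{720}<250$, it suffices to prove $N_T\le9\eta T$. We may therefore assume $\eta\le1$. Let
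$$n=\lceil\tau\eta T\rceil,\qquad j=\min\Big(\{n\}\cup\Big\{t\le T:\Delta_t\ge\frac a{\eta^2t}\Big\}\Big),\qquad c=c_j,\qquad\Delta=\Delta_j .$$

For $t<j$ we have $\Delta_t<a/(\eta^2t)$, so the first bound in (10) gives $g(\mu_t,c_t)\le4a/(\eta^2t)$. Also $c_t-c\le\alpha-c=\Delta$. Hence
$$g(\mu_t,c)\le g(\mu_t,c_t)+\frac{(c_t-c)_+}\tau\le\frac{4a}{\eta^2t}+\frac\Delta\tau\qquad(t<j).\tag{12}$$

For $t\ge j$, monotonicity and (10) give
$$g(\mu_t,c)\le g(\mu_j,c_j)\le(1+\eta)\Delta+\frac{2a}{\eta j}.$$
If $\Delta_j\ge a/(\eta^2j)$, the last term is at most $2\eta\Delta$. Otherwise $j=n$, and it is at most $2a/(\tau\eta^2T)$. In both cases
$$g(\mu_t,c)\le(1+3\eta)\Delta+\frac{2a}{\tau\eta^2T}\qquad(t\ge j).\tag{13}$$

Let $J_I=\#\{t\in I:t<j\}$. Summing (12) and (13), and using $2a\ell+2a/\tau\le4a\ell/\tau$, gives
$$\sum_{t\in I^\circ}g(\mu_t,c)\le(|I|-A_I)(1+3\eta)\Delta+\frac{J_I\Delta}\tau+\frac{4a\ell}{\tau\eta^2}.$$
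Insert this into (11). Since $(1+\eta)(1+3\eta)\le1+7\eta$ and $1+\eta\le2$,
$$B+A_I\Delta<\Big(7\eta|I|+\frac{2J_I}\tau\Big)\Delta+\frac{9a\ell}{\tau\eta^2}.$$
The last term is at most $B$. So if any window was recorded, then $\Delta>0$, and every recorded window has $A_I<7\eta|I|+2J_I/\tau$.

The windows are disjoint, so $\sum_I|I|\le T$ and $\sum_IJ_I\le n-1\le\tau\eta T$. Summing over them gives $N_T\le9\eta T$.

**Step 4: proof of (b).** Take $\eta=T^{-1/3}$, $n=\lceil T^{2/3}\rceil$ and $c=c_n$. For $t<n$ we use $g\le1/\tau$. For $t\ge n$, monotonicity and (10) give $g(\mu_t,c)\le(1+\eta)\Delta+2aT^{-1/3}$. If any window was recorded, (11) yields
$$B<3\eta T+\frac{2T^{2/3}}\tau+4aT^{2/3}+aT^{1/3}\le6aT^{2/3}=\frac{432\,\ell\,T^{2/3}}{\tau}.$$
This contradicts the hypothesis, so $N_T=0$.

**Step 5: proof of (c).** Take $c=c^\circ$ and $\eta=\sqrt{a\ell/T}$. If $\eta>1$, then $N_T\le T<\sqrt{a\ell T}$, which implies the claim. Otherwise (10) gives
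$$\rho(\mu_t)-\alpha\le g(\mu_t,c_t)-\Delta_t\le\eta+\frac{2a}{\eta t}.$$
Condition (6) then gives $g(\mu_t,c^\circ)\le\Delta+K\big(\eta+2a/(\eta t)\big)$.

Since $\mathcal S=\{0\}$, at most one window is recorded, and it has $A_I=N_T$. By (11),
$$N_T\Delta\le\eta T+2K\Big(\eta T+\frac{a\ell}\eta\Big)+\frac a\eta\le6K\sqrt{a\ell T}\le51K\ell\sqrt{T/\tau}.$$
Dividing by $\Delta=\alpha-c^\circ$ completes the proof. ∎

### B.5 Proof of Theorem 3.3

Let $\theta\in(0,1/2]$ be small enough, depending only on $\alpha$ and $\beta$. Put
$$\kappa=\theta^4,\qquad\eta=\frac{\theta^2}{\sqrt{B+1}},\qquad\Delta=\frac\theta{\eta^3T},\qquad n=\Big\lceil\frac{8\eta T}\beta\Big\rceil .$$
The hypothesis $B+1\le\kappa T^{2/3}$ says that $\eta^3T\ge1$. Consequently
$$\eta\le\theta^2,\qquad\Delta\le\theta,\qquad\eta^2T\ge\theta^{-2},\qquad\eta^2T\Delta\ge\theta^{-1},\qquad\eta T\Delta=\frac{B+1}{\theta^3}.\tag{14}$$
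Since $\eta T/4\ge\kappa T/\sqrt{B+1}$, it suffices to show that $N_T\ge\eta T/4$ with probability at least $1/4$ under one of the two laws.

**The two laws.** Put
$$v=\alpha-\Delta,\qquad q=\tau(1-\eta),\qquad p_0=\frac{\tau\Delta}{1-v},\qquad p_1=(1+\eta)p_0 .$$
For small $\theta$ we have $\Delta\le\alpha/2$, $\ p_1\le q/2$, and $n\le9\eta T/\beta\le T$. Each round independently has one of three types, with $p=p_0$ under $P$ and $p=p_1$ under $Q$.

| Type | Probability | Loss on $[0,\frac12]$ | Loss on $(\frac12,1]$ |
|---|---|---|---|
| severe | $p$ | $1$ | $1$ |
| moderate | $q-p$ | $v$ | $v$ |
| mild | $1-q$ | $0$ | $v$ |

Under $P$, the threshold $c=v$ gives $\rho(1)\le v+p_0(1-v)/\tau=\alpha$, so $\lambda^*=1$. Under $Q$, the threshold $c=0$ gives
$$\rho(\tfrac12)\le\frac{qv+p_1(1-v)}\tau=(1-\eta)v+(1+\eta)\Delta\le\alpha,$$
so $\lambda^*\ge1/2$. Both laws satisfy Assumption 3.1.

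**The early rounds.** For one round,
$$\chi^2(Q\|P)=\eta^2p_0^2\Big(\frac1{p_0}+\frac1{q-p_0}\Big)\le2\eta^2p_0 .$$
The Kullback–Leibler divergence over $n$ rounds is therefore at most $2n\eta^2p_0\le18\theta/(\beta(1-\alpha))$. By Pinsker's inequality, the total variation distance over these rounds is at most $1/8$ for small $\theta$.

Let $\mathcal H$ be the event that $\lambda_t>1/2$ in at least $n/2$ of the first $n$ rounds. If $P(\mathcal H)\le3/4$, then $N_T\ge n/2\ge\eta T/4$ with $P$-probability at least $1/4$, and we are done. So we may assume $Q(\mathcal H)\ge5/8$.

**Concentration under $Q$.** Consider the martingale sums
$$X=\sum_{t\le T}\mathbf 1\{\lambda_t\ge0\}\big(\mathbf 1\{t\text{ is severe}\}-p_1\big),$$
$$Y=\sum_{t\le T}\mathbf 1\{0\le\lambda_t\le\tfrac12\}\big(\mathbf 1\{t\text{ is not mild}\}-q\big).$$
Their variances are at most $2Tp_0$ and $T$, respectively. Chebyshev's inequality, $p_0\ge\tau\Delta$ and (14) give
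$$Q\Big(X<-\frac{\eta Tp_0}4\Big)\le\frac{32}{\eta^2Tp_0}\le\frac{32\theta}\tau,\qquad Q(Y<-\eta T)\le\theta^2 .$$
These probabilities sum to at most $1/8$ for small $\theta$. So with $Q$-probability at least $3/8$, all of the following hold:
$$\mathcal H,\qquad X\ge-\eta Tp_0/4,\qquad Y\ge-\eta T,\qquad\mathrm{Ex}_T\le B .$$
Let $A=\#\{t\le T:\lambda_t<0\}$, so that $A\le N_T$. We show that $A>\eta T/4$ on this event.

**Few fallback rounds force a violation.** Suppose that $A\le\eta T/4$. Let $M=\#\{t\le T:\lambda_t>1/2\}$. On $\mathcal H$ we have $M\ge4\eta T/\beta$. Since $1-q\ge\beta$ and $q\ge\tau-\eta$,
$$\#\{t:x_t\ge v\}=M+q(T-M-A)+Y\ge qT+\beta M-A-\eta T\ge\tau T .$$
Hence the empirical RU objective $F(c)=\frac1T\sum_{t\le T}f(x_t,c)$ is nonincreasing on $[0,v]$. Next,
$$\#\{t:x_t=1\}\ge p_1(T-A)+X\ge p_0T\Big[(1+\eta)\Big(1-\frac\eta4\Big)-\frac\eta4\Big]\ge p_0T\Big(1+\frac\eta4\Big).$$
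Put $w=p_0(1+\eta/4)/\tau$, and note that $w\le1$. For $c\in[v,1]$,
$$F(c)\ge c+w(1-c)\ge v+w(1-v)=\alpha+\frac{\eta\Delta}4 .$$
The same lower bound therefore holds on all of $[0,1]$. By (14),
$$\mathrm{Ex}_T\ge\frac{\eta T\Delta}4=\frac{B+1}{4\theta^3}>B,$$
which is a contradiction. ∎

### B.6 Proof of Theorem 4.1

The proof of Theorem 2.2 uses only Proposition 2.1. We verify that proposition with $G+\alpha$ in place of $1/\tau$.

Since $\varrho(0)=0$, the set $\Xi_\alpha$ is nonempty and $f(0,\xi)\ge0$ for all $\xi$. Since $\varrho(1)=1$, we have $f(1,\xi)\ge1$ for all $\xi$.

For part (1), restricting $\xi$ can only raise the infimum, so $\mathrm{Ex}(I)\le\Phi(I)$. Suppose the risk on $I$ is at most $\alpha$, and let $\xi$ attain it. Monotonicity gives $f(0,\xi)\le|I|^{-1}\sum_{u\in I}f(x_u,\xi)\le\alpha$. So $\xi\in\Xi_\alpha$ and $\mathrm{Ex}(I)=\Phi(I)$.

For part (2), every $\xi\in\Xi_\alpha$ satisfies $0\le f(x,\xi)\le G+\alpha$, $\ f(0,\xi)\le\alpha$, and $f(1,\xi)\ge1$. Part (3) holds for any infimum of sums.

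Finally, parts (1) and (2) are preserved when we take suprema over a family of risk measures and their potentials. These are the only parts used to prove (2). ∎
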